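# A sharp threshold for restricted spectral similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a graph be coarsened before averaging distorts the energy of its principal eigenvectors? We show that the restricted spectral similarity (RSS) constants of Loukas and Vandergheynst have a sharp threshold at the reduction ratio $r^*=d_{\rm avg}/(2d_{\max})$. Up to this ratio, every weighted graph has a coarsening whose average RSS constant is at most 8. For ratios beyond it, we construct graphs on $N$ vertices on which every coarsening inflates the energy of the Fiedler vector by a factor $\Omega(N^{2/3})$, however many levels of edge contraction it uses. A matching upper bound shows that the exponent $2/3$ is optimal. In particular, the limit of one half on the reduction ratio in the original analysis cannot be removed, even for graphs in which all weighted degrees are equal.

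## 1 Introduction

Coarsening replaces a graph by a smaller one whose vertices are connected clusters of the original vertices. A signal is transferred to the small graph by averaging it over each cluster. Much of the theory of coarsening rests on showing that this averaging barely changes the Laplacian energy of smooth signals.

Loukas and Vandergheynst [11] formalized this requirement as *restricted spectral similarity* (RSS) and derived from it guarantees for eigenvalues, eigenspaces and spectral clustering. They bound the RSS constants obtained by contracting a random matching. A matching removes at most half of the vertices, and their estimate guarantees a smaller fraction when the degrees are uneven. They name this restriction as a limitation to be overcome.

Later work has produced guarantees of a conditional kind. Loukas [10] introduced the stronger notion of *restricted spectral approximation* (RSA) and bounded it, for any number of levels, by local costs of the contracted sets. He left open how much reduction is attainable for a given error. RSA now underlies guarantees and algorithms for message passing on coarsened graphs [6, 8], and Joly, Keriven and Roumy [7] showed that it can be lowered by replacing averaging with other reduction maps. In algebraic multigrid, the energy of the averaging projection is bounded in terms of the shape and alignment of given aggregates [3, 12]. Other methods reweight the graph and control the pseudoinverse of the Laplacian instead [4, 9].

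These results do not say whether a coarsening with small RSS constants exists at a prescribed ratio. Apart from rank obstructions, we know of no earlier lower bound that applies to all coarsenings of a graph.

We determine the worst-case behavior. Let $r$ be the fraction of vertices removed, and let $\epsilon_2$ be the RSS constant of the Fiedler vector.

- For $r\le r^*=d_{\rm avg}/(2d_{\max})$, every graph has a coarsening with $\epsilon_2\le 8r/r^*$. A similar bound controls many eigenvectors at once.
- For every value of $r^*$, there are graphs on which all coarsenings with ratio bounded away from $[0,r^*]$ and from 1 have $\epsilon_2=\Omega(N^{2/3})$.
- Every graph has a coarsening with approximately any prescribed ratio and $\epsilon_2=O(N^{2/3})$.

The lower bound is our main result. It is unconditional, so it also applies to algorithms that know the eigenvectors and have unlimited running time.

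**Paper organization.** Section 2 fixes the setting. Sections 3 and 4 treat ratios below and above the threshold, Section 5 draws the consequences for spectral guarantees, and Section 6 discusses what our results leave open. All proofs are in the appendix.

## 2 Graph coarsening

Let $G$ be a connected graph on $N$ vertices with positive edge weights $w_e$. Write $d_{\rm avg}$ and $d_{\max}$ for its average and maximum weighted degree, and call $G$ *regular* if they are equal. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $x_1,\dots,x_N$. The *energy* of a vector $y$ is
$$\|y\|_L^2=y^\top Ly=\sum_{e=uv}w_e\,(y(u)-y(v))^2 .$$

### 2.1 Which coarsenings are allowed?

A *coarsening* is a partition of the vertices into $n$ *clusters*, each inducing a connected subgraph. These are exactly the partitions reachable by repeated edge contraction. The *reduction ratio* is $r=1-n/N$.

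As in [11], the rows of the $n\times N$ coarsening matrix $C$ are the indicator vectors of the clusters, scaled to unit norm. The coarsened Laplacian is $L_c=CLC^\top$, with eigenvalues $\tilde\lambda_1\le\dots\le\tilde\lambda_n$. The orthogonal projection $\Pi=C^\top C$ replaces each entry of a vector by the mean over its cluster.

**Definition 1.** For $k\ge2$, the $k$-th *RSS constant* of a coarsening [11] is
$$\epsilon_k=\left|\frac{\|\Pi x_k\|_L^2}{\lambda_k}-1\right|.$$
Its *RSA constant* on a subspace [10] is the least $\epsilon$ such that $\|x-\Pi x\|_L\le\epsilon\|x\|_L$ on that subspace.

### 2.2 The critical ratio

**Definition 2.** The *critical ratio* of $G$ is $r^*=d_{\rm avg}/(2d_{\max})\in(0,1/2]$.

The total edge weight is $r^*Nd_{\max}$. Hence fewer than $2r^*N$ vertices cannot contain all the edges.

For comparison, the analysis of heavy-edge matching in [11] guarantees ratios below $1/(4\varrho_{\max})$. Here $\varrho_{\max}$ is the maximum of $(d_u+d_v-w_{uv})/(2d_{\rm avg})$ over the edges, so that this limit lies between $r^*/2$ and $r^*$.

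## 3 Coarsening up to the critical ratio

The whole range $r\le r^*$ can be reached by contracting disjoint stars, with no assumption on the eigenvalues or on the smallest degree.

**Theorem 3.1.** *Let $2\le K\le N$, and let $0<r\le r^*$ with $rN$ an integer.*

*(a) There is a coarsening of ratio $r$ with*
$$\frac1{K-1}\sum_{k=2}^K\epsilon_k\le\frac{8r}{r^*}.$$

*(b) If $r<r^*$, put $\beta=(2r+K/N)/(r^*-r)$. There is a coarsening of ratio $r$ with $\epsilon_k\le8\beta$ for all $2\le k\le K$, whose RSA constant on $\mathrm{span}(x_1,\dots,x_K)$ is at most $2\sqrt\beta$.*

Part (a) uses a greedy rule. Part (b) uses the upper barrier of Batson, Spielman and Srivastava [2] to select a spectrally thin forest, a notion from the literature on thin trees (see [1]).

## 4 Coarsening beyond the critical ratio

**Theorem 4.1.** *Fix $r_0\in(0,1/2]$ and $\eta\in(0,1/2)$. There are $\kappa>0$ and arbitrarily large graphs with the following properties.*

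1. *The critical ratio satisfies $r_0\le r^*\le r_0+2/N$, and the graph is regular if $r_0=1/2$.*
2. *All weights lie in $[1,N^8]$, and $\lambda_2$ is simple.*
3. *Every coarsening with ratio $r\in[r^*+\eta,\,1-\eta]$ satisfies $\|\Pi x_2\|_L^2\ge\kappa N^{2/3}\lambda_2$.*

Dividing all weights by $N^8$ gives the normalization $w_e\le1$ of [11] and changes neither $r^*$ nor the RSS constants. Some upper limit on $r$ is necessary, since a single cluster gives $\Pi x_2=0$.

### 4.1 The construction

We prescribe the Fiedler vector $x$ and choose the weights to fit it. Fix an integer $p\ge\max\{64/\eta,\,4/r_0\}$. Let $J$ be an integer that is large in terms of $p$, and set
$$b=J^2,\qquad q=pb,\qquad m=8Jb,\qquad \omega=\frac{m^2}{8},\qquad a=\frac{\omega}{qb}.$$
We first build a graph $H$.

**The spine.** This is a path through the *positions* $-m,\dots,-1,1,\dots,m$. The vertex at position $i$ has $x=i$. The $4J$ positions $\pm b,\pm3b,\dots,\pm(4J-1)b$ are called *hubs*.

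**The middle vertices.** For each of the $2J$ *centers* $c\in\{\pm2b,\pm6b,\dots,\pm(4J-2)b\}$, add $q$ new vertices with $x=c$. Join each of them to the two hubs $c\pm b$. The edge to the hub farther from zero has weight $a$, and the edge to the nearer hub has weight $a+|c|/b$. Each hub belongs to exactly one center.

**The spine weights.** Let $i<i'$ be consecutive positions, with midpoint $s$. Put $F(s)=\sum_{v:\,x(v)>s}x(v)$. Let $F_0(s)$ be the sum of $w_{uv}(x(v)-x(u))$ over the edges outside the spine with $x(u)<s<x(v)$. The edge $ii'$ gets weight
$$\frac{F(s)-F_0(s)}{i'-i}.$$

**The rungs.** The graph $G$ consists of two copies of $H$, with the same $x$ on both. It has
$$N=4m+4Jq=4(8+p)J^3$$
vertices. Choose a set $R$ of $\lceil r_0N\rceil$ vertices of $H$ that contains the spine. This is possible because $2m\le r_0N\le N/2$. Join the two copies of each $v\in R$ by a *rung* of weight $N^8-d_H(v)$, where $d_H$ is the weighted degree in $H$.

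**Lemma 4.1.** *The graph $G$ has properties 1 and 2 of Theorem 4.1, and $|R|\le r^*N$. Spine edges inside $[-3m/4,3m/4]$ have weight at least $\omega$. Moreover, $Lx=x$ and $\lambda_2=1$.*

Informally, the rungs can be contracted for free, but they account for a ratio of only $r^*$. Any further substantial reduction must merge many middle vertices into hubs. Such merges pull a hub's value away from its neighbors on the spine, which creates a jump of order $b$ in a stretch of about $b$ unit steps. The energy then grows by a factor of order $b$. The alternative is to contract the whole spine, which stretches the edges of the surviving middle vertices by a factor of order $J$ and so costs $J^2$. The choice $b=J^2\asymp N^{2/3}$ balances the two.

### 4.2 The exponent is optimal

**Theorem 4.2.** *Let $G$ be any connected weighted graph, $k\ge2$, $\eta\in(0,1)$, and $r\in[0,1)$ with $rN$ an integer. There is a coarsening with ratio in $[r-\eta,r]$ and*
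$$\epsilon_k\le2^{14}\,\eta^{-3}N^{2/3}.$$

The three theorems combine as follows.

**Corollary 4.1.** *Fix $r_0\in(0,1/2]$ and $0<\eta<r<1$. Consider large graphs with $r^*\ge r_0$, and coarsenings with ratio in $[r-\eta,r]$.*

- *If $r\le r_0$, every such graph has such a coarsening with $\epsilon_2\le8$.*
- *If $r-\eta>r_0$, every such graph has such a coarsening with $\epsilon_2=O(N^{2/3})$, and this order is necessary for infinitely many $N$.*

The case $r_0=1/2$ is that of regular graphs. For them, bounded RSS constants can be guaranteed up to the ratio one half and at no larger fixed ratio.

## 5 Implications for spectral guarantees

**Restricted spectral approximation.** We have $\|x_2-\Pi x_2\|_L\ge\|\Pi x_2\|_L-\|x_2\|_L$. Every coarsening covered by Theorem 4.1 therefore has RSA constant $\Omega(N^{1/3})$ on each subspace containing $x_2$. For $r_0=1/2$, the same holds with the normalized Laplacian and degree-weighted averages, because the graph is regular.

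**Eigenvalues.** On these graphs, the upper bound on $\tilde\lambda_2$ in [11, Theorem 4.2] is $\Omega(N^{2/3})\lambda_2$ for every coarsening in the stated range. The eigenvalue itself can nevertheless be preserved.

**Proposition 5.1.** *For the graphs of Section 4.1 and every $r\le1-\eta$ with $rN$ a positive integer, some coarsening of ratio $r$ has $\tilde\lambda_2\le(1+\eta)\lambda_2$.*

Beyond the critical ratio, the RSS bound can thus miss the best eigenvalue by a factor of order $N^{2/3}$, whichever coarsening it is applied to.

## 6 Discussion

The range of ratios guaranteed in [11] is within a factor of two of the largest range on which any algorithm can guarantee bounded RSS constants. Going further requires more assumptions on the graph or a different notion of coarsening.

Our lower bound uses two features of the setting, and the example shows that it needs both. The first is that clusters are connected: otherwise, middle vertices with the same center could be merged at no cost. The second is that weights are constant within a cluster: the proof of Proposition 5.1 avoids the blow-up by giving each cluster the value of its hub. The bound therefore covers a single level of the scheme in [10], and multi-level schemes that weight clusters by size. It does not cover the level-by-level averages of [10] or the general reduction maps of [7].

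We do not determine the worst case for unweighted graphs. Theorem 4.2 also treats one eigenvector at a time and allows a tolerance in the ratio, and the optimal order without these relaxations remains open.

## A Appendix

### A.1 Proof of Theorem 3.1

Write $d=d_{\max}$, $\nu=rN$, and $W=\sum_ew_e=r^*Nd$. For an arbitrarily oriented edge $e=uv$, put $\nabla_ex=x(u)-x(v)$.

Let $z=x_k-\Pi x_k$. As in [11], $\|\Pi x_k\|_L^2-\lambda_k=\|z\|_L^2-2\lambda_k\|z\|_2^2$. Since $0\preceq L\preceq2dI$, this gives
$$\epsilon_k\lambda_k\le4d\,\|x_k-\Pi x_k\|_2^2.\tag{1}$$

**Selecting stars.** We choose edges one at a time. A vertex is *covered* if it lies on a chosen edge, and an edge is *available* if it has an uncovered endpoint. We stop as soon as at least $2\nu$ vertices are covered, which takes at most $2\nu$ steps. While $j<2\nu$ vertices are covered, the unavailable edges have total weight at most $jd/2<\nu d\le W$, so we can continue.

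Let $T$ be the set of chosen edges. A minimal subset of $T$ covering the same vertices is a union of disjoint stars and has at least $\nu$ edges. Contract exactly $\nu$ of these edges. The resulting coarsening has ratio $r$. On each star, the mean approximates a vector in $\ell_2$ at least as well as the value at the center does. Hence
$$\|x-\Pi x\|_2^2\le\sum_{e\in T}(\nabla_ex)^2\qquad\text{for all }x.\tag{2}$$

Define $\xi_e=(\nabla_ex_k/\sqrt{\lambda_k})_{k=2}^K\in\mathbb R^{K-1}$. These vectors satisfy $\sum_ew_e\xi_e\xi_e^\top=I$.

**Part (a).** Give edge $e$ the cost $\gamma_e=\|\xi_e\|_2^2/(K-1)$, and always choose the cheapest available edge. Arrange the edges along $[0,W)$ in order of increasing cost, with $e$ occupying a half-open interval of length $w_e$. The cost is then a nondecreasing function $g$ on $[0,W)$ with integral 1.

The edges that meet $[0,jd/2]$ have total weight greater than $jd/2$. So, when $j$ vertices are covered, the chosen edge costs at most $g(jd/2)$. Each $j$ occurs at most once, and therefore
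$$\sum_{e\in T}\gamma_e\le\sum_{j=0}^{2\nu-1}g(jd/2)\le\frac2d\int_0^{\nu d}g\le\frac{2\nu}{W}.$$
By (1) and (2), the average RSS constant is at most $8d\nu/W=8r/r^*$.

**Part (b).** Put $\Phi^s(A)=\operatorname{tr}(sI-A)^{-1}$. We use the following statement from [2, Lemma 3.3 and the first half of the proof of Lemma 3.5].

> Suppose that $\sum_ew_e\xi_e\xi_e^\top=I$, that $A$ is symmetric with $A\prec sI$, and that $\delta>0$. There are numbers $U_e\ge0$ with $\sum_ew_eU_e\le1/\delta+\Phi^s(A)$ such that, whenever $U_e\le1$, we have $A+\xi_e\xi_e^\top\prec(s+\delta)I$ and $\Phi^{s+\delta}(A+\xi_e\xi_e^\top)\le\Phi^s(A)$.

The available edges always have total weight at least $W'=W-\nu d=(r^*-r)Nd$. Start with $A=0$ and $s=2K/W'$, so that $\Phi^s(A)\le W'/2$, and take $\delta=2/W'$. Then $\sum_ew_eU_e\le W'$, so some available edge has $U_e\le1$. Choose it, add $\xi_e\xi_e^\top$ to $A$, increase $s$ by $\delta$, and repeat. At the end,
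$$\sum_{e\in T}\xi_e\xi_e^\top\preceq\frac{2K+4\nu}{W'}I=\frac{2\beta}{d}I.$$
By (2), every $x\in\mathrm{span}(x_1,\dots,x_K)$ satisfies $\|x-\Pi x\|_2^2\le(2\beta/d)\|x\|_L^2$. The two claims follow from (1) and from $L\preceq2dI$. ∎

### A.2 Proof of Lemma 4.1

**Spine weights.** By symmetry, take $s\ge0$. The quantity $F_0(s)$ equals $\omega$ if $c<s<c+b$ for some center $c$, equals $\omega+qc$ if $c-b<s<c$, and is zero otherwise. In the second case, the middle vertices with center $c$ contribute $qc$ to $F(s)$. Thus
$$F(s)-F_0(s)\ \ge\sum_{s<i\le m}i\;-\;\omega\,\mathbf 1[s<m/2].$$
The right side is at least $2\omega$ for $s<m/2$, at least $\omega$ for $s<3m/4$, and always at least $m$. Only the central edge has $i'-i=2$, so the claim on spine weights follows. Also $a=8J^2/p\ge1$.

**The eigenvalue equation.** At a middle vertex with center $c>0$,
$$(L_Hx)(v)=-ab+(a+c/b)\,b=c,$$
and the case $c<0$ is symmetric. The spine weights were chosen so that
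$$\sum_{x(v)>s}(L_Hx)(v)=F(s)=\sum_{x(v)>s}x(v)$$
at every midpoint $s$. Both outer sums vanish when $s$ lies outside the range of $x$. Subtracting these identities at consecutive levels shows that $L_Hx-x$ sums to zero over each level set of $x$. A level set consists of one spine vertex and possibly some middle vertices, so $L_Hx=x$. Since $x$ is constant on rungs, $Lx=x$.

**Degrees.** The values of $x$ differ by at least 1 across every edge of $H$. The total weight of $H$ is therefore at most $x^\top L_Hx\le N^3/2$, and rungs have weight at least $N^8/2$. The endpoints of rungs have degree exactly $N^8$, and the other degrees sum to at most $2N^3$. Hence $|R|/N\le r^*\le|R|/N+N^{-6}$. If $r_0=1/2$, every vertex lies on a rung and $G$ is regular.

**The eigenvalue is the second one.** We use a standard change of variables, in the spirit of Fiedler's analysis of trees [5]. Since $x$ has no zero entry, any vector can be written as $f(v)=x(v)g(v)$. From $Lx=x$ we get
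$$f^\top(L-I)f=\sum_{e=uv}w_e\,x(u)x(v)\,(g(u)-g(v))^2 .$$
Only the two copies of the central edge have negative coefficients.

Restrict to the subspace on which $g$ vanishes at the first copies of the positions $\pm1$. Let $g_\pm$ be its values at the second copies. The only negative term is at least $-N^3(g_+^2+g_-^2)$, and it is dominated by half of the terms from the rungs at $\pm1$. The form is therefore nonnegative on this subspace. It vanishes only if $g$ is constant on each of the connected sets $\{x>0\}$ and $\{x<0\}$, which forces $g=0$.

So $L-I$ is positive definite on a subspace of codimension two, and $\lambda_3>1$. As 0 and 1 are eigenvalues, $\lambda_2=1$ and this eigenvalue is simple. ∎

### A.3 Proof of Theorem 4.1

Take a coarsening with ratio in $[r^*+\eta,1-\eta]$, and put $y=\Pi x$. We show that
$$\|y\|_L^2\ge\frac{\eta^3}{16}\,\omega Jb^2.\tag{3}$$
This suffices, because $\|x\|_L^2=\|x\|_2^2\le Nm^2=8N\omega$ and $Jb^2/N=J^2/(4(8+p))$.

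**Rungs.** The entries of $y$ are rational numbers with denominators at most $N$. If $y$ differs across a rung, it differs by at least $N^{-2}$. Then $\|y\|_L^2\ge N^4/2\ge8J^{11}=\omega Jb^2$, and (3) holds. So assume that $y$ is constant on every rung, and write $y(i)$ for its value at position $i$.

**Cells.** Delete all edges across which $y$ differs, and call the remaining components *cells*. Each cell $S$ is a union of clusters with the same mean. Hence the value $y_S$ of $y$ on $S$ is the mean of $x$ over $S$. Both copies of a position lie in the same cell.

No edge has endpoints whose $x$-values lie strictly on opposite sides of a hub $h$, and the only vertices with $x=h$ are the two copies of that hub. This gives the following fact.

> (Separation) On a cell that does not contain the hub $h$, either $x>h$ everywhere or $x<h$ everywhere.

In particular, the hubs in a cell are consecutive. Suppose that $S$ contains a hub, and let $h_{\min}$ and $h_{\max}$ be its smallest and largest hubs. Let $i^+$ be the position just after the largest position in $S$, and $i^-$ the position just before the smallest. These lie in other cells. Whenever they exist, separation gives
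$$y(i^-)<h_{\min},\qquad y(i^+)>h_{\max}.\tag{4}$$

**Two counts.** The graph $G$ has $4m\le\eta N/2$ spine vertices, and $\eta N/2\ge2\eta Jq$. A cluster that avoids the spine is either one middle vertex or the two ends of a rung, so $y=x$ on it. Since $n\ge\eta N$, we obtain:

(i) At least $2\eta Jq$ middle vertices have $y=x$.

Next, $N-n$ is the sum over the clusters of their size minus one, and it is at least $r^*N+\eta N$. Clusters that avoid the spine contribute at most $|R|\le r^*N$ to this sum. The other clusters therefore contain at least $\eta N$ vertices, of which at least $\eta N/2$ are middle vertices. By connectivity:

(ii) At least $2\eta Jq$ middle vertices share a cell with one of the two hubs of their center.

We distinguish three cases.

**Case 1: one cell $S$ contains all the hubs.** The centers are $4b$ apart. At most $\eta J/2+1\le3\eta J/4$ of them lie within distance $\eta Jb$ of $y_S$, and each has $2q$ middle vertices in $G$. By (i), at least $\eta Jq/2$ middle vertices have $|y-y_S|\ge\eta Jb$. Each is joined to $S$ by an edge of weight at least $a$. Since $b=J^2$,
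$$\|y\|_L^2\ge\frac{\eta Jq}{2}\cdot\frac{\omega}{qb}\cdot(\eta Jb)^2=\frac{\eta^3}{2}\,\omega Jb^2 .$$

**Case 2: some cell $S$ contains a hub and a position $i$ with $|i|\ge3m/4$, but not all the hubs.** The two signs are handled in the same way, so let $i\le-3m/4$. By separation, $S$ contains the first hub. It therefore misses the last one, and $x<h_{\max}+2b$ on $S$.

Being connected, $S$ contains all positions in $[-3m/4,-5m/8]$. These give at least $m/4$ vertices with $x\le h_{\max}-m/8$. Hence, for large $J$,
$$y_S\le h_{\max}+2b-\frac{m^2}{32N}=h_{\max}+2b-\frac{Jb}{2(8+p)}\le h_{\max}-\frac{Jb}{4(8+p)} .$$
The spine edge from $S$ to $i^+$ lies inside $[-m/2,m/2]$, so its weight is at least $\omega$. By (4),
$$\|y\|_L^2\ge\frac{\omega J^2b^2}{16(8+p)^2}\ge\omega Jb^2 .$$

**Case 3: every cell containing a hub has all its positions in $(-3m/4,3m/4)$.** For each such cell $S$, put
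$$D(S)=(y_S-y(i^-))^2+(y(i^+)-y_S)^2 .$$
Each spine edge of $H$ that appears here has weight at least $\omega$, is used by at most two cells, and has two copies in $G$. Thus $\|y\|_L^2\ge\omega\sum_SD(S)$.

Call a hub *loaded* if its cell contains at least $16b$ middle vertices of its center. The unloaded hubs account for at most $4J\cdot16b\le\eta Jq$ of the vertices in (ii), and each loaded hub accounts for at most $2q$. So at least $\eta J/2$ hubs are loaded. At least $\eta J/4$ of them are neither the first nor the last hub, and we call these *counted*.

We claim that $D(S)$ is at least $b^2/4$ times the number of counted hubs in $S$.

If $S$ contains $k\ge2$ hubs, then (4) gives $y(i^+)-y(i^-)\ge2b(k-1)\ge bk$. Hence $D(S)\ge b^2k^2/2$, which is enough.

Now suppose that $S$ contains a single hub $h$, and that $h$ is counted. Say its center is $h+b$; the case $h-b$ is symmetric. All middle vertices of $S$ have this center, and their number $\mu$ is at least $16b$. By separation, the positions of $S$ lie in $(h-2b,h+2b)$. So $S$ has at most $8b$ spine vertices, and the sum of $x-h$ over them is at least $-4b^2$. Therefore
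$$y_S-h\ge\frac{\mu b-4b^2}{\mu+8b}\ge\frac b2 .$$
Since $y(i^-)<h$ by (4), we get $D(S)\ge b^2/4$. This proves the claim, and $\|y\|_L^2\ge\eta\,\omega Jb^2/16$ follows.

In every case (3) holds. ∎

### A.4 Proof of Theorem 4.2

We may assume $r>0$. Rescale the weights and the eigenvector $x=x_k$ so that $Lx=x$ and $\|x\|_2^2=\|x\|_L^2=N$. It suffices to find a coarsening for which $y=\Pi x$ has $\|y\|_L^2\le2^{14}\eta^{-3}N^{5/3}$.

For $e=uv$, write
$$\ell_e=|x(u)-x(v)|,\qquad\mu_e=1+\max\{|x(u)|,|x(v)|\}.$$

**The flow across a level.** Summing $Lx=x$ over $\{x>s\}$ gives
$$F(s):=\sum_{e=uv:\ x(u)\le s<x(v)}w_e\ell_e=\sum_{x(v)>s}x(v)=-\sum_{x(v)\le s}x(v).$$
One of the last two sums involves only entries with $|x(v)|\ge|s|$. Hence
$$(1+|s|)F(s)\le\sum_v\big(|x(v)|+x(v)^2\big)\le2N.\tag{5}$$

**A logarithmic length.** Put $\psi(s)=\operatorname{sign}(s)\log(1+|s|)$ and $z(v)=\psi(x(v))$. Give the edge $e=uv$ the length $t_e=|z(u)-z(v)|$. Then
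$$\ell_e\ge\mu_e\big(1-\exp(-t_e)\big)\ge\tfrac12\,\mu_e\min\{t_e,1\}.\tag{6}$$
To see the first inequality, assume by symmetry that $x(v)\ge|x(u)|$. It is an equality if $x(u)\ge0$. Otherwise it follows from $\mu_e\exp(-t_e)=1/(1+|x(u)|)\ge1-|x(u)|$.

Run Kruskal's algorithm with these lengths until it has built a forest $T$ with $rN$ edges, where isolated vertices count as trees. Let $t$ be the length of the last edge added. Edges of $T$ have length at most $t$, and edges between different trees have length at least $t$. If $t=0$, contracting $T$ gives $y=x$. Otherwise, compare $t$ with $\tau=\eta N^{-1/3}/8$.

**Case 1: $t\ge\tau$.** Take the trees as clusters, except that a tree on which the mean of $x$ exceeds $\eta^{-1/2}$ in absolute value is split into singletons. By Jensen's inequality, the split trees contain at most $\eta N$ vertices. So the ratio lies in $[r-\eta,r]$.

Every vertex satisfies $|y(v)|\le\eta^{-1/2}(1+|x(v)|)$. By (6), the difference of $y$ across an edge between trees is at most $2\eta^{-1/2}\mu_e\le4\eta^{-1/2}\ell_e/\tau$. Across an edge within a tree it is at most $\ell_e$. Thus
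$$\|y\|_L^2\le\frac{16N}{\eta\tau^2}=2^{10}\eta^{-3}N^{5/3}.$$

**Case 2: $0<t<\tau$.** Put $\Delta=4t/\eta\le N^{-1/3}/2$. For $j\in\mathbb Z$, let $N_j$ be the number of vertices with $z(v)\in I_j=[j\Delta,(j+1)\Delta)$. Say that an edge $uv$ *crosses* $\theta$ if $z(u)\le\theta<z(v)$. Since $t\le\Delta/4$, an edge of length at most $t$ that crosses a point in the open middle half of $I_j$ has both endpoints in $I_j$.

Choose $\theta_j$ in this middle half, arbitrarily if $N_j=0$, and otherwise so that:

- $\theta_j$ is at distance at least $\Delta/(16N_j)$ from every value $z(v)\in I_j$;
- at most $\eta N_j$ edges of $T$ cross $\theta_j$.

The first condition excludes a set of measure at most $\Delta/8$. At most $N_j$ edges of $T$ have both endpoints in $I_j$, so by Markov's inequality the second excludes measure at most $t/\eta=\Delta/4$. The middle half has measure $\Delta/2$, so a valid choice exists.

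Take the edges of $T$ together with all edges shorter than $t$, and remove those that cross some $\theta_j$. Let the clusters be the resulting components. They refine the trees of $T$, and at most $\eta N$ edges of $T$ were removed. So the ratio lies in $[r-\eta,r]$.

On each cluster, $z$ varies by at most $2\Delta\le1$. Since $(\psi^{-1})'(\theta)=\exp|\theta|$,
$$|y(v)-x(v)|\le(1+|x(v)|)\big(\exp(2\Delta)-1\big)\le4\Delta(1+|x(v)|).$$
Consequently,
$$\|y\|_L^2\le2N+128\Delta^2\sum_{e\text{ between clusters}}w_e\mu_e^2 .$$

Edges with $t_e\ge t$ satisfy $\mu_e\le2\ell_e/t$ by (6). They contribute at most $4N/t^2$ to the sum.

Every other edge between clusters has $t_e<t$ and crosses some $\theta_j$. It then has $t_e\ge\Delta/(8N_j)$, so (6) gives $\mu_e\le16N_j\ell_e/\Delta$. With $s_j=\psi^{-1}(\theta_j)$, it also has $\mu_e\le\exp(|\theta_j|+t)\le2(1+|s_j|)$. Multiplying these two bounds and using (5), the contribution of these edges is at most
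$$\sum_j\frac{32N_j}{\Delta}(1+|s_j|)F(s_j)\le\frac{64N^2}{\Delta}.$$
Altogether,
$$\|y\|_L^2\le\big(2+2^{13}\eta^{-2}+2^{13}\Delta N\big)N\le2^{14}\eta^{-3}N^{5/3}.\qquad∎$$

### A.5 Proof of Proposition 5.1

Choose $\lfloor rN/2\rfloor$ middle vertices of $H$, which is possible since $4Jq\ge(1-\eta)N$. In both copies, merge each of them into its hub nearer to zero. If $rN$ is odd, also contract the rung at position $m$. This coarsening has ratio $r$.

Obtain $x'$ from $x$ by giving each merged middle vertex the value of its hub. Then $x'$ is constant on clusters and on rungs. At each merged vertex, the energy of the two edges to the hubs changes from at least $2ab^2$ to $4ab^2$. The total increase is at most $4Jq\cdot2ab^2=m^3/8$. On the other hand,
$$\|x\|_L^2=\|x\|_2^2\ge4qb^2\sum_{j=1}^J(4j-2)^2\ge16qb^2J^3=\frac{pm^3}{32}.$$
Hence $\|x'\|_L^2\le(1+4/p)\|x\|_2^2$.

Also $\|x'-x\|_2^2\le Nb^2=o(\|x\|_2^2)$ as $J\to\infty$. After subtracting its mean, $x'$ therefore has norm at least $(1-o(1))\|x\|_2$. The eigenvalue $\tilde\lambda_2$ is the least Rayleigh quotient of a nonzero mean-zero vector that is constant on clusters. So, for large $J$,
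$$\tilde\lambda_2\le(1+4/p)(1+o(1))\le1+\eta.\qquad∎$$
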